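\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}

\title{A Short Proof of Frolov's Bound on the Minimum Distance of LDPC Codes over GF(q)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frolov \cite{F} bounded the rate of generalized and irregular LDPC codes over $GF(q)$ in terms of their minimum distance by estimating the entropy of the syndrome from both sides. We obtain both bounds from one application of the inequality of arithmetic and geometric means. As in the original proof, the check degrees are fixed and the rate is the design rate, which is the true rate when the parity-check matrix has full rank. An example shows that for generalized codes with dependent checks the true rate cannot be used instead.
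\end{abstract}

\section{Introduction}
This paper concerns the trade-off between rate and minimum distance for LDPC codes \cite{G,T} over $\F_q$. A word of low weight violates few sparse checks. Such words therefore crowd into few cosets, and this limits the distance.

For binary codes a bound of this kind is due to Burshtein, Krivelevich, Litsyn and Miller \cite{BKLM}. Ben-Haim and Litsyn \cite{BHL} strengthened it by means of constant-weight codes. Frolov \cite{F} (see also \cite{F2}) carried their bound over to generalized and irregular codes over $\F_q$. His proof combines three facts about entropy: a lower bound through the largest probability, subadditivity, and the log sum inequality. The irregular case also takes the concavity of the entropy function and the weight distribution of MDS codes. The later papers \cite{IS,SY} prove different bounds, for binary codes.

We give a simpler proof of Theorems 1 and 2 of \cite{F}. We attach an explicit weight to each syndrome and compare the arithmetic and geometric means of these weights over a Hamming sphere. This replaces all the entropy inequalities, and it only remains to find the mean number of violated checks. We do so first for generalized codes and then for irregular ones. Throughout, the check degrees are fixed and $R$ is the design rate. The proof in \cite{F} makes the same convention tacitly, and in Section~\ref{sec:comp} we show that Theorem~1 fails without it.

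Two ingredients are retained from \cite{BHL,F}: the Bassalygo--Elias observation \cite{BE} that a coset meets a sphere in a constant-weight code, and the limiting probability that a check is satisfied. The weights are those of the textbook estimate for the volume of a Hamming ball, and the comparison of means is a form of Gibbs' inequality. Exponential weights are also used in \cite{SY}, on cosets of the dual code. Our contribution is only the shorter route to the bounds.

\section{Generalized LDPC codes}

Let $\mathcal{C}_0$ be a linear code over $\F_q$ of length $n_0$ with $m_0\geq 1$ independent parity checks. Write $G(s)=\sum_{i=0}^{n_0}A(i)s^i$ for its weight enumerator. A generalized LDPC code $\mathcal{C}\subseteq\F_q^N$ is given by $M$ checks, each of which reads $n_0$ distinct coordinates and requires them to form a word of the constituent code $\mathcal{C}_0$.

The parity-check matrix $\bH$ of $\mathcal{C}$ thus consists of $M$ blocks of $m_0$ rows. We put
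\[
Q=q^{m_0},\qquad R=1-Mm_0/N .
\]
The design rate $R$ equals the true rate $(\dim\mathcal{C})/N$ when the rows of $\bH$ are independent. We regard the syndrome $\bS(\bx)=\bH\bx^T$ as a word of length $M$ over an alphabet of $Q$ letters, one letter per block. Its Hamming weight $|\bS(\bx)|$ is the number of checks violated by $\bx$.

Let $B(q,W,d)$ be the largest number of words of weight $W$ in $\F_q^N$ with pairwise distances at least $d$. By $R_{CW}(q,\omega,\delta)$ we mean any asymptotic upper bound on the rate of such codes:
\[
\log_q B(q,\lfloor\omega N\rfloor,\delta N)\leq N R_{CW}(q,\omega,\delta)+o(N).
\]
Finally, with the conventions $0\log 0=0$ and $0^0=1$, let
\[
h_Q(\theta)=-\theta\log_Q\frac{\theta}{Q-1}-(1-\theta)\log_Q(1-\theta).
\]

The following lemma makes no assumption on the check degrees.

\begin{lemma}\label{lem}
Let a linear code of minimum distance at least $d$ have a parity-check matrix made of $M$ blocks of $m_0$ rows. Let $X$ be the set of words of weight $W$ in $\F_q^N$, and let $\theta M$ be the mean of $|\bS(\bx)|$ over $X$. Then
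\[
|X|\leq B(q,W,d)\,Q^{Mh_Q(\theta)}.
\]
\end{lemma}
\begin{IEEEproof}
Give each of the $Q^M$ words $\bs$ the weight
\[
\mu(\bs)=\Bigl(\frac{\theta}{Q-1}\Bigr)^{|\bs|}(1-\theta)^{M-|\bs|}.
\]
These weights sum to $1$ by the binomial theorem. Words with equal syndromes differ by a codeword, so each syndrome occurs at most $B=B(q,W,d)$ times on $X$. Since an arithmetic mean is at least the geometric mean,
\begin{align*}
\frac{B}{|X|}
&\geq\frac{1}{|X|}\sum_{\bx\in X}\mu(\bS(\bx))
\geq\prod_{\bx\in X}\mu(\bS(\bx))^{1/|X|}\\
&=\Bigl(\frac{\theta}{Q-1}\Bigr)^{\theta M}(1-\theta)^{(1-\theta)M}
=Q^{-Mh_Q(\theta)}.
\end{align*}
\end{IEEEproof}

The main theorem of \cite{F} follows on letting $N$ grow.

\begin{theorem}\label{th:gen}
Fix $\mathcal{C}_0$ and $0<\delta\leq1$. For any sequence of generalized LDPC codes with constituent code $\mathcal{C}_0$, length $N\to\infty$ and minimum distance at least $\delta N$, the design rate satisfies
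\begin{equation}\label{eq:gen}
\limsup_{N\to\infty} R\leq 1-\sup_{0<\omega\leq1}
\frac{h_q(\omega)-R_{CW}(q,\omega,\delta)}{h_{q^{m_0}}(1-p_0(\omega))},
\end{equation}
where $p_0$ is the polynomial
\[
p_0(\omega)=(1-\omega)^{n_0}\,G\Bigl(\frac{\omega}{(1-\omega)(q-1)}\Bigr).
\]
\end{theorem}

The range of $\omega$ contains the range $[\delta/2,1]$ of \cite{F}. The denominator is positive for $0<\omega<1$, as $0<p_0(\omega)<1$ there. The point $\omega=1$ is omitted if the denominator vanishes at it.

\begin{IEEEproof}
Fix $\omega$, put $W=\lfloor\omega N\rfloor$, and let $\bx$ be uniform on $X$. Reveal the symbols read by a check one at a time. If $i$ of the first $j$ are non-zero, the next is non-zero with probability $(W-i)/(N-j)\to\omega$, and its non-zero values are equally likely. In the limit the symbols are therefore independent, and the check is satisfied with probability
\[
\sum_{i=0}^{n_0}A(i)\Bigl(\frac{\omega}{q-1}\Bigr)^{i}(1-\omega)^{n_0-i}=p_0(\omega).
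\]
All checks see the same distribution, so $\theta\to1-p_0(\omega)$.

By Stirling's formula, $|X|=\binom{N}{W}(q-1)^W=q^{Nh_q(\omega)+o(N)}$. Also $Q^M=q^{(1-R)N}$. Taking logarithms in Lemma~\ref{lem} gives
\begin{equation}\label{eq:main}
h_q(\omega)-R_{CW}(q,\omega,\delta)\leq(1-R)\,h_Q(\theta)+o(1).
\end{equation}
Divide by $h_Q(\theta)$, let $N\to\infty$, and take the supremum over~$\omega$.
\end{IEEEproof}

\section{Irregular LDPC codes}

Now each check is a single non-zero row of $\bH$, so that $m_0=1$, $Q=q$ and $R=1-M/N$. The row weights may differ. If a fraction $\rho_i$ of the rows have weight $i$, then $\rho(x)=\sum_i\rho_ix^i$ is called the row degree polynomial. Lemma~\ref{lem} applies as it stands, and only the limit of $\theta$ changes.

\begin{theorem}\label{th:irr}
Fix $\rho$ and $0<\delta\leq 1$. For any sequence of LDPC codes over $\F_q$ with row degree polynomial $\rho$, length $N\to\infty$ and minimum distance at least $\delta N$, the design rate satisfies
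\[
\limsup_{N\to\infty} R\leq 1-\sup_{0<\omega\leq1}
\frac{h_q(\omega)-R_{CW}(q,\omega,\delta)}
{h_q\bigl[\frac{q-1}{q}\bigl(1-\rho(1-\frac{q\omega}{q-1})\bigr)\bigr]},
\]
with the same convention at $\omega=1$.
\end{theorem}
\begin{IEEEproof}
As above, the symbols read by a row are independent in the limit, and each takes every non-zero value with probability $\omega/(q-1)$. Multiplication by the non-zero entries of the row preserves this distribution. Let $u_i$ be the probability that a sum of $i$ such symbols is non-zero, and put $\lambda=1-q\omega/(q-1)$. Then $u_0=0$ and
\[
u_{i+1}=(1-u_i)\,\omega+u_i\Bigl(1-\frac{\omega}{q-1}\Bigr)=\omega+\lambda u_i ,
\]
whence $u_i=\frac{q-1}{q}(1-\lambda^i)$. Thus
\[
\theta\to\sum_i\rho_iu_i=\frac{q-1}{q}\bigl(1-\rho(\lambda)\bigr),
\]
and we conclude from (\ref{eq:main}) as before.
\end{IEEEproof}

\begin{remark}
If all rows have the same weight, deleting redundant rows does not change $\rho$. In that case Theorem~\ref{th:irr} bounds the true rate, whatever the rank of $\bH$.
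\end{remark}

\section{Comparison with earlier results}\label{sec:comp}

The proofs above are complete and use nothing from this section. Table~\ref{tab} sets their steps beside those of \cite{F}. The saving comes from the fact that $\log\mu(\bs)$ is an affine function of $|\bs|$, so that the geometric mean is determined exactly by $\theta$. There is no need to split the syndrome into its components, to estimate each of them, or to recombine checks of different degrees.

\begin{table}[t]
\caption{Steps in which the two proofs differ}
\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
Used for & Proof in \cite{F} & This paper\\
\hline\hline
Both theorems & entropy $\geq$ min-entropy & inequality of the\\
 & subadditivity of entropy & means, once\\
 & log sum inequality & \\
\hline
Theorem 2 & concavity of $h_q$ & not needed\\
 & MDS weight distribution & recursion for $u_i$\\
\hline
\end{tabular}
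\end{table}

For each $\omega$ we obtain the same expression as \cite{F}, with any admissible $R_{CW}$. No new numerical work is therefore needed, and we refer to \cite{F} for the comparison with the Gilbert--Varshamov bound.

It remains to justify our reading of $R$. The statement in \cite{F} speaks simply of the rate, while the substitution leading to its inequality (4) uses $Mm_0=(1-R)N$. This convention cannot be dropped.

\begin{proposition}\label{prop}
For some sequence of binary generalized LDPC codes with regular Tanner graphs and dependent checks, \textup{(\ref{eq:gen})} fails at $\omega=\delta/2$ if $R$ is replaced by the true rate. Here $\delta$ is the limit of the relative distances.
\end{proposition}
\begin{IEEEproof}
We use Gallager's theorem \cite{G} (see also \cite[Theorem 2.14]{MRRSW}). For $0<\delta_1<1/2$ and $\varepsilon>0$ there are pairs $(\ell,r)$, with $r$ arbitrarily large and $\ell/r\leq h_2(\delta_1)+\varepsilon$, for which there exist arbitrarily long binary LDPC codes with column weight $\ell$, row weight $r$, length divisible by $r$ and relative distance at least $\delta_1$.

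Fix a large integer $k$ and put $\eta=k^{-2}$. Split the checks of such a code into groups of $\ell$. For each group add $k$ new coordinates, read by all its checks. Let $\mathcal{C}_0$ be the single parity-check code of length $r$ followed by $k$ zeros, so that $m_0=k+1$. The Tanner graph is still regular, and the code has merely been padded with zeros, its length growing by the factor $1+k/r$.

Take $\delta_1$ slightly above $\eta$, $\varepsilon$ small and $r$ large, and pass to a subsequence. We get codes of true rate at least $1-h_2(\eta)-\eta/2$ whose relative distances tend to some $\delta\geq\eta$. The Hamming bound gives $h_2(\delta/2)\leq h_2(\eta)+\eta/2\leq h_2(2\eta)$, so $\delta\leq4\eta$.

At $\omega=\delta/2$ the Johnson bound allows $R_{CW}=0$. The numerator in (\ref{eq:gen}) is then at least $h_2(\eta/2)\geq(h_2(\eta)+\eta)/2$. Moreover $p_0(\omega)\geq(1-\omega)^k/2\geq1/2-1/k$ and $h_Q(x)\leq x+1/m_0$, so the denominator is at most $1/2+2/k$. The quotient is at least
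\[
\frac{h_2(\eta)+\eta}{1+4/k}=h_2(\eta)+\eta-O\Bigl(\frac{\eta\log k}{k}\Bigr).
\]
For large $k$ this exceeds $h_2(\eta)+\eta/2$, so the true rate exceeds the right side of (\ref{eq:gen}).
\end{IEEEproof}

\section{Conclusion}
Frolov's bounds on the design rate of generalized and irregular LDPC codes with fixed check degrees both follow from one comparison of means. With the uniform weights $\mu(\bs)=Q^{-M}$, the proof of Lemma~\ref{lem} gives the Bassalygo--Elias inequality $|X|\leq BQ^M$. Matching the weights to the mean number of violated checks multiplies the exponent by $h_Q(\theta)$, and this factor is the whole of the gain.

\end{document}
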